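\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vz}{\bm{\zeta}}
\newcommand{\M}{\bm{M}}
\newcommand{\one}{\bm{1}}
\newcommand{\barw}{\overline{\bm{w}}}

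\begin{document}

\title{Limits of Homotopic Gradient Descent for the Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On separable data, subgradient descent on the hinge loss with shrinking regularization converges to the max-margin solution. Molitor, Needell and Ward proved the rate $O((\lambda')^{-2}k^{-1/6+\delta})$, where $\lambda'$ is the level at which regularization becomes exact, and suggested that other parameters might do better. We determine how much better. On five points in $\R^3$, no choice of regularization parameters, step sizes and stage lengths beats $(\lambda')^{-1}k^{-1/2}$, even if the choice is made with full knowledge of the data. This order is attained. A single distribution forces error $\Omega(k^{-1/2}/\log^2 k)$ at every $k$. If the parameters are fixed in advance and averages are not fed back into the iteration, then order $1/\lambda'$ steps are needed merely to separate data of constant margin, and the best worst-case training error is $\Theta(1/k)$. For the logistic loss, a schedule fixed in advance is known to give training error $\exp(-\Omega(k^{1/3}))$.
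\end{abstract}

\section{Introduction}

When a model can fit its training data in many ways, the optimization method decides which fit is returned. The usual test case is linear classification of separable data. There, gradient descent on the logistic or exponential loss turns toward the max-margin direction, at a logarithmic rate with fixed step sizes \cite{SHN} and at polynomial rates with adaptive step sizes or momentum \cite{NLG,JST}. The hinge loss behaves differently. Its subgradient vanishes once all constraints hold strictly, so something must be added to single out the hard-margin support vector machine (SVM).

Molitor, Needell and Ward \cite{MNW} add a penalty $\frac{\lambda}{2}\norm{\w}^2$ and reduce $\lambda$ in stages. Each stage runs the subgradient method and passes the average of its iterates to the next. The penalized minimizer equals the hard-margin solution once $\lambda$ is below a data-dependent threshold $\lambda'$ \cite{HRTZ}, and their method has error $O((\lambda')^{-2}k^{-1/6+\delta})$ after $k$ updates. As a benchmark they quote the rate $O((\lambda')^{-1}k^{-1/2})$, available when $\lambda'$ is known \cite{LSB}. They name several possible sources of improvement: tuned parameters, other decay rates for $\lambda$, normalized or loss-dependent step sizes, and restarts from the best iterate.

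Later work gives reason to take these suggestions seriously. Long, irregular steps accelerate gradient descent on smooth convex functions \cite{AP}. On separable logistic regression, an increasing schedule fixed in advance makes the loss decay faster than any polynomial \cite{KMM}. For the hinge loss itself, a homotopy run on the dual problem converges linearly, with data-dependent constants \cite{APRV}. We show that no schedule takes the primal method past the benchmark in the worst case, and that the reasons are already visible in very simple data.

\subsection{Contributions}

The classical lower bounds for non-smooth strongly convex minimization \cite{NY} use functions that are not averaged hinge losses, in a dimension that grows with $k$. For finding a separator of $n$ points with margin $\gamma$, Zhang et al.\ \cite{ZWLB} show that first-order batch methods need $\Omega(\min\{\log n,\gamma^{-2}\})$ steps, and Kornowski and Shamir \cite{KS} obtain a bound of order $\gamma^{-2/3}$, up to logarithms, for a wider class of methods. These arguments need the data to grow with the number of steps. Closer to our setting, Tyurin \cite{Tyu} shows that the batch perceptron with a constant step size needs $\Omega(n)$ steps on imbalanced data, and that normalizing the step removes this cost. Lower bounds for arbitrary predetermined step sizes have recently been proved for smooth convex functions \cite{MC}. We know of no such bound for convergence to the hard-margin SVM, where the regularization is a second free sequence.

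We prove two kinds of lower bound. The first holds for \emph{every} schedule, including the best one for the given data. On five points in $\R^3$, the angle to the hard-margin solution after $K$ updates is at least of order $\min\{1,1/(\gamma\sqrt K)\}$. This identifies the optimal worst-case rates for the $L_2$ error and the angle gap and, for predetermined schedules, the margin gap. Up to logarithms, one distribution is hard for all horizons at once.

The second bound concerns predetermined schedules whose stages have length one. Their step sizes may be arbitrarily large and irregular, and their output may be any predetermined average. On data of constant margin they need order $1/\lambda'$ updates to classify every point correctly, whereas an adaptive schedule needs a constant number. Their optimal worst-case training error is $\Theta(1/K)$.

\subsection{Organization}

Section~\ref{sec:setup} describes the family of methods, and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two kinds of lower bound from lemmas that are established in Appendix~\ref{sec:lemmas}. Section~\ref{sec:remarks} discusses which variants of the method are covered.

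\section{Problem Setup}\label{sec:setup}

Let $\x_1,\dots,\x_n\in\R^d$ have labels $y_j\in\{-1,1\}$. Only the signed points $\va_j=y_j\x_j$ matter, so we specify a dataset by listing them, with repetitions allowed. We write $\E$ for the average over these points. In a few places, which we indicate, $\E$ is the expectation under a distribution with bounded support. Define
\[
\cL(\w)=\E\max(0,1-\va^\top\w),\qquad F_\lambda(\w)=\frac\lambda2\norm{\w}^2+\cL(\w).
\]
A point $\va$ is \emph{active} at $\w$ if $\va^\top\w\le1$. The vector
\[
\g(\w)=\E\big[\va\,\mathbb{I}\{\va^\top\w\le1\}\big]
\]
satisfies $-\g(\w)\in\partial\cL(\w)$.

\begin{assumption}
The equation $\cL(\w)=0$ has a solution. We write $\w^*$ for the solution of least norm, $\gamma=1/\norm{\w^*}$ for the margin, $R=\sup\norm{\va}$, and $\lambda'$ for the largest $\lambda$ such that $\w^*$ minimizes $F_\lambda$.
\end{assumption}

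For $\lambda>0$, a vector $\w$ with $\cL(\w)=0$ minimizes $F_\lambda$ if and only if
\begin{equation}\label{eq:kkt}
\lambda\w=\E[\beta(\va)\va]\quad\text{for some } 0\le\beta\le1 \text{ that vanishes where }\va^\top\w>1 .
\end{equation}
Thus \eqref{eq:kkt} certifies both $\w=\w^*$ and $\lambda'\ge\lambda$. Taking the inner product with $\w^*$ gives $\lambda=\gamma^2\E\beta$. Hence $\lambda'\le\gamma^2\le R^2$, and $\gamma^2\w^*$ is a weighted average of the signed points.

Algorithm~\ref{alg} is the method of \cite{MNW} with its parameters left free. The restriction $\lambda_s\eta_s<1$ is the one imposed in \cite[Lemma 2.2]{MNW}. We write $\z_k=\barw_S$ for the output after $k=t_0+\dots+t_{S-1}$ updates. We call the sequence $(\lambda_s,\eta_s,t_s)$ a \emph{schedule}. A schedule may depend on the data in any way, unless we say that it is \emph{predetermined}. A predetermined schedule is chosen before the data, although it may depend on the horizon and on bounds for $R$, $\gamma$ and $\lambda'$.

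\begin{algorithm}
\caption{Homotopic subgradient method with an arbitrary schedule}\label{alg}
\begin{algorithmic}
\State $\barw_0=\bm 0$
\For{$s=0,\dots,S-1$}
\State Choose $\lambda_s\ge0$ and $\eta_s>0$ with $\lambda_s\eta_s<1$, and an integer $t_s\ge1$
\State $\w_0=\barw_s$
\For{$i=0,\dots,t_s-1$}
\State $\w_{i+1}=(1-\lambda_s\eta_s)\w_i+\eta_s\,\g(\w_i)$
\EndFor
\State $\barw_{s+1}=\frac1{t_s}\sum_{i=1}^{t_s}\w_i$
\EndFor
\State Output $\barw_S$
\end{algorithmic}
\end{algorithm}

Let $\varphi(\w)$ be the angle between $\w$ and $\w^*$. For $k\ge1$, the vector $\z_k$ is a nontrivial nonnegative combination of signed points, so $\z_k^\top\w^*>0$ and $\varphi(\z_k)<\pi/2$. We will use the inequality
\begin{equation}\label{eq:sin}
\norm{\w-\w^*}\ge\norm{\w^*}\sin\varphi(\w).
\end{equation}

\section{Main Results}\label{sec:main}

In the first theorem the data are fixed before the schedule is chosen.

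\begin{theorem}\label{thm:five}
Let $0<\gamma\le1$, let $K\ge1$, and put $\epsilon=K^{-1/2}$. The five signed points
\begin{equation}\label{eq:five}
(\gamma,1,0),\quad(\gamma,1,0),\quad(\gamma,-1,0),\quad(\gamma,2,\epsilon),\quad(\gamma,-2,\epsilon)
\end{equation}
have margin $\gamma$, $R\le\sqrt6$ and $\lambda'=2\gamma^2/5$. For every schedule and every output $\z_k$ with $1\le k\le K$,
\[
\tan\varphi(\z_k)\ge\frac{1}{113\,\gamma\sqrt K}.
\]
\end{theorem}

If $K\ge\gamma^{-2}$, this gives $\sin\varphi(\z_k)\ge1/(114\gamma\sqrt K)$. Combining with \eqref{eq:sin} yields the following.

\begin{corollary}\label{cor:l2}
If $K\ge\gamma^{-2}$, then on the data \eqref{eq:five} every schedule has
\[
\norm{\z_k-\w^*}\ge\frac{1}{285\,\lambda'\sqrt K}\qquad(1\le k\le K).
\]
\end{corollary}

So the benchmark rate is optimal in both $\lambda'$ and $K$. The data \eqref{eq:five} depend on the horizon. If we allow countably many points, this dependence can be removed at the cost of a logarithmic factor.

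\begin{theorem}\label{thm:single}
Consider the distribution on $\R^3$ with mass $7/10$ at $(1,1,0)$, mass $1/10$ at $(1,-1,0)$, and mass $\frac{1}{10j(j+1)}$ at each of the two points
\[
\big(1,\ \pm(1+1/j),\ 2^{-j}\big),\qquad j=1,2,\dots
\]
It has $\gamma=1$, $R\le\sqrt6$ and $\lambda'=1/5$. For every schedule and every output $\z_k$ with $k\ge1$,
\[
\tan\varphi(\z_k)\ge\frac{1}{81\sqrt k\,\log_2^2(16k)}.
\]
\end{theorem}

The next lemma supplies upper bounds that match our lower bounds. Its schedules are not new. Part (a) is full-batch Pegasos \cite{SSSC}, analyzed as a perceptron with a growing threshold as in \cite{PT}. Part (b) is the normalized batch perceptron \cite{Tyu} with a threshold that follows the smallest margin, in the spirit of \cite{Gil,Liz}. Part (c) is the usual perceptron argument. We include proofs so that the comparison is self-contained.

\begin{lemma}\label{lem:upper}
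Let $t_s=1$ for all $s$.
\begin{enumerate}
\item[(a)] If $\lambda_s=\lambda\in(0,\lambda']$ and $\eta_s=1/(\lambda(s+2))$, then
\[
\frac{\norm{\z_k-\w^*}}{\norm{\w^*}}\le\sqrt q+q,\qquad q=\frac{R^2}{\lambda(k+1)}.
\]
This also holds for distributions.
\item[(b)] There is an adaptive schedule, using neither $\gamma$ nor $\lambda'$, for which $\sin\varphi(\z_k)\le\sqrt3R/(\gamma\sqrt k)$.
\item[(c)] If $\lambda_s=0$ and $\eta_s=1/R^2$, then $\frac1K\sum_{k=1}^K\z_k$ misclassifies at most a fraction $2R^2/(\gamma^2K)$ of the data.
\end{enumerate}
\end{lemma}

\subsection{Optimal rates for angle and margin gaps}

As in \cite{MNW}, the \emph{angle gap} of $\w$ is $1-\cos\varphi(\w)$ and its \emph{margin gap} is $\gamma-\min_j\va_j^\top\w/\norm{\w}$. When $\varphi=\varphi(\w)\le\pi/2$, we have
\[
\tfrac12\sin^2\varphi\le\text{angle gap}\le\sin^2\varphi,\qquad
\text{margin gap}\le R\,\Big\|\frac{\w}{\norm{\w}}-\gamma\w^*\Big\|\le\sqrt2R\sin\varphi .
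\]
Theorem~\ref{thm:five} therefore settles the angle gap. For the margin gap we add one rare point.

\begin{corollary}\label{cor:margin}
For every $0<\gamma\le1$ and every predetermined schedule with $K$ updates, there is a dataset in $\R^3$ with margin $\gamma$, $R\le\sqrt6$ and $\lambda'\ge\gamma^2/3$ on which the margin gap of $\z_K$ is at least
\[
\frac13\min\Big\{1,\frac{1}{113\,\gamma\sqrt K}\Big\}.
\]
\end{corollary}

Table~\ref{tab} collects the consequences. Its upper bounds come from Lemma~\ref{lem:upper}(a) and $\norm{\w^*}\le(\lambda')^{-1/2}$. Its lower bounds come from the examples above, with $\gamma^2$ equal to three times the prescribed threshold.

\begin{table}[ht]
\centering
\def\arraystretch{1.25}
\begin{tabular}{|c|c|c|}
\hline
& Guarantee in \cite{MNW} & Best possible\\
\hline\hline
$L_2$ error & $O(k^{-1/6+\delta})$ & $\Theta((\lambda')^{-1}k^{-1/2})$\\
\hline
Angle gap & $O(k^{-1/3+2\delta})$ & $\Theta((\lambda'k)^{-1})$\\
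\hline
Margin gap & $O(k^{-1/6+\delta})$ & $\Theta((\lambda'k)^{-1/2})$\\
\hline
\end{tabular}
\caption{The last column is the worst-case error of the best predetermined schedule, over datasets with $R\le\sqrt6$ and threshold at least $\lambda'$, for $\lambda'\le1/3$ and $k\ge1/\lambda'$. Its first two entries are unchanged if the schedule may depend on the data. The middle column hides data-dependent constants.}
\label{tab}
\end{table}

\subsection{Dependence on $\lambda'$ for well-separated data}

In \eqref{eq:five}, $\lambda'$ is small only if the margin is small. It can also be small because a support vector is rare. For two orthonormal points with frequencies $1-p$ and $p\le1/2$, we have $\gamma=1/\sqrt2$ and $\lambda'=p$. The component of the output along the rare point is at most $p\sum_st_s\eta_s$, so bounded step sizes need order $1/\lambda'$ updates to approach $\w^*$. The adaptive schedule of Lemma~\ref{lem:upper}(b) avoids this cost by taking long steps when few points are active.

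One might try to imitate it with a predetermined schedule, using short steps to satisfy the common points and occasional long steps to serve the rare ones. The next theorem shows that every such plan can be defeated.

\begin{theorem}\label{thm:rare}
Fix a predetermined schedule with $K$ stages of length one, and weights $\pi_1,\dots,\pi_K\ge0$ with sum one. There is a finite dataset in $\R^{K+4}$ with $R\le2$ and $\gamma\ge1/4$ on which $\sum_{k=1}^K\pi_k\z_k$ misclassifies more than a fraction $1/(30K)$ of the points. If all $\lambda_s$ are positive, the dataset can also be chosen with $\lambda'\ge1/(120K)$.
\end{theorem}

Both conclusions are sharp in order on this class of data. By Lemma~\ref{lem:upper}(a), $O(1/\lambda')$ updates give $\norm{\z_k-\w^*}<1/R$, which implies separation. By Lemma~\ref{lem:upper}(c), training error $O(1/K)$ is attainable.

Kale et al.\ \cite{KMM} prove that, for data in the unit ball with margin at least $\gamma$, gradient descent from zero with a step-size sequence depending only on $\gamma$ has logistic loss at most $CK^{2/3}\exp(-cK^{1/3})$. The constants $c,C>0$ depend only on $\gamma$. After rescaling, this applies to the data of Theorem~\ref{thm:rare}, and the training error is at most the loss divided by $\ln 2$. The comparison in \cite{MNW}, made for the margin and for fixed logistic step sizes, favors the hinge loss. For the training error under the best predetermined schedules, the order is reversed.

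\section{Proofs of Theorems \ref{thm:five} and \ref{thm:single}}\label{sec:proof1}

For $\w=(w^{(1)},w^{(2)},w^{(3)})\in\R^3$, write
\[
X(\w)=w^{(1)}/\gamma,\qquad U(\w)=w^{(2)},\qquad Y(\w)=w^{(3)}.
\]
In \eqref{eq:five} the solution lies on the first axis. The last two points are not needed to determine it, and they add error in $Y$ whenever they are active. They can be avoided only inside a thin wedge around $U=0$. The repeated point ensures that every update made inside the wedge has a sideways component. A long step therefore leaves the wedge, and the way back adds error in $Y$. Lemma~\ref{lem:potential} makes this precise and shows that stage averaging does not help.

\subsection{A useful lemma}

\begin{lemma}\label{lem:potential}
Let $A,B>0$. Consider a run of Algorithm~\ref{alg} in $\R^3$ in which each update, made at an iterate $\w$, uses in place of $\g(\w)$ a vector $\g$ with
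\[
|U(\g)|\le2X(\g)\le2\quad\text{and}\quad Y(\g)\ge0 .
\]
Suppose that each update can be given one of the following labels:
\begin{itemize}
\item \emph{idle}: $\g=\bm0$;
\item \emph{drifting}: $Y(\g)\ge1/A$;
\item \emph{centered}: $|U(\w)|\le BY(\w)$ and $X(\g)\le3|U(\g)|$.
\end{itemize}
Then every output satisfies
\[
X(\z_k)\le3|U(\z_k)|+(14A+42Bk)\,Y(\z_k).
\]
\end{lemma}

In both examples every point has $X(\va)=1$, $|U(\va)|\le2$ and $Y(\va)\ge0$. Thus the conditions on $\g$ hold, and $Y\ge0$ at every iterate. When $\w^*$ lies on the first axis, the lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tan}
\tan\varphi(\z_k)=\frac{\sqrt{U(\z_k)^2+Y(\z_k)^2}}{\gamma X(\z_k)}\ge\frac{1}{\gamma\sqrt{9+(14A+42Bk)^2}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:five}}

\begin{proof}
All five points have inner product one with $(1/\gamma,0,0)$. In \eqref{eq:kkt}, the third coordinate forces $\beta=0$ on the last two points. The second coordinate then forces equal total weights on $(\gamma,1,0)$ and $(\gamma,-1,0)$, and the common weight can be as large as $1/5$. Hence $\w^*=(1/\gamma,0,0)$ and $\lambda'=2\gamma^2/5$.

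Consider an update at $\w$. If one of the last two points is active, then $Y(\g)\ge\epsilon/5$. Suppose that neither is active and that $\g\ne\bm0$. Then one of the first three points is active, so
\begin{equation}\label{eq:wedge}
\gamma^2X(\w)-|U(\w)|\le1\le\gamma^2X(\w)-2|U(\w)|+\epsilon Y(\w).
\end{equation}
This gives $|U(\w)|\le\epsilon Y(\w)$. Moreover, the pair $(5X(\g),5U(\g))$ is $(2,2)$, $(1,-1)$ or $(3,1)$, so $X(\g)\le3|U(\g)|$.

Lemma~\ref{lem:potential} therefore applies with $A=5/\epsilon$ and $B=\epsilon$. For $k\le K$ we have $14A+42Bk\le112\sqrt K$, and \eqref{eq:tan} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margin}]
Take $N$ copies of the list \eqref{eq:five} and one copy of $(\gamma,0,-1)$. By \eqref{eq:kkt}, the solution is still $(1/\gamma,0,0)$, and $\lambda'\ge2N\gamma^2/(5N+1)\ge\gamma^2/3$.

Record which of the distinct points are active at each of the $K$ updates. There are finitely many possible records, so one record occurs along a subsequence $N\to\infty$. Along it, the iterates converge to those of a run on \eqref{eq:five} that uses this record. In the limiting run, every point that is used has $\va^\top\w\le1$, every other point has $\va^\top\w\ge1$, and the two copies of $(\gamma,1,0)$ are treated alike. The preceding proof needs nothing more, since \eqref{eq:wedge} is not strict. Hence the limit $\z$ of the outputs, which has $X(\z)>0$, satisfies the bound of Theorem~\ref{thm:five}.

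Testing $\z$ against $(\gamma,\pm1,0)$ and $(\gamma,0,-1)$ shows that its margin gap is at least
\[
\frac{\max\{|U(\z)|,Y(\z)\}}{\norm{\z}}\ge\frac{\sin\varphi(\z)}{\sqrt2}\ge\frac12\min\{1,\tan\varphi(\z)\}.
\]
The margin gap is continuous away from $\bm0$ and does not depend on $N$. Any large $N$ in the subsequence therefore has the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

\begin{proof}
As before, \eqref{eq:kkt} gives $\w^*=(1,0,0)$ and $\lambda'=1/5$.

We first show that $X(\g)\le3|U(\g)|$ at every update. Every point has $|U(\va)|\ge1$, so this is clear if $U$ has the same sign on all active points. Otherwise some active point has $U(\va)U(\w)\ge|U(\w)|$. Then $X(\w)+|U(\w)|\le1$, so $(1,1,0)$ is active. The quantity $3U(\va)-X(\va)$ is at least $2$ when $U(\va)>0$. It is at least $-7$ on the remaining points, whose total mass is $1/5$. Thus
\[
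3U(\g)-X(\g)\ge2\cdot\tfrac7{10}-7\cdot\tfrac15=0 .
\]

Now fix $J\ge1$. If a point with index $j\le J$ is active, then $Y(\g)\ge1/A$ with $A=10J(J+1)2^J$. Suppose that no such point is active and that $\g\ne\bm0$. Some point with $|U(\va)|\le1+1/(J+1)$ is active, and both points with index $J$ are inactive. Hence
\[
X(\w)-\Big(1+\frac1{J+1}\Big)|U(\w)|\le1\le X(\w)-\Big(1+\frac1J\Big)|U(\w)|+2^{-J}Y(\w).
\]
The update is therefore centered, with $B=J(J+1)2^{-J}$.

Given $k$, choose $J$ so that $\sqrt k<2^J\le2\sqrt k$. Then $J(J+1)\le\frac14\log_2^2(16k)$, and
\[
14A+42Bk\le322\,J(J+1)\sqrt k\le80.5\sqrt k\,\log_2^2(16k).
\]
Since $\log_2^2(16k)\ge16$, the theorem follows from \eqref{eq:tan}.
\end{proof}

\begin{remark}
Move the mass of all indices $j>m$ to index $m+1$, keeping signs. The result is a finite dataset with $2m+4$ distinct points, and the same proof gives the bound simultaneously for all $k<4^m$.
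\end{remark}

\section{Proof of Theorem \ref{thm:rare}}\label{sec:proof2}

We use two common clusters and one rare cluster, at obtuse angles to one another. A rare point at an obtuse angle to the bulk of the data also drives the constant-step example of \cite{Tyu}. The difficulty with an arbitrary schedule is that its long steps might occur only while the common points are inactive. Lemma~\ref{lem:fire} shows that, by adjusting the two common frequencies, we can make a common cluster active at any prescribed update. Its proof uses the intermediate value theorem, and Lemma~\ref{lem:smooth} provides the continuity that this requires.

\subsection{Useful lemmas}

Put $c_k=1-\lambda_k\eta_k\in(0,1]$ and $H=\sum_{k<K}\eta_k$. Let $\vb_1,\dots,\vb_4\in\R^4$ be unit vectors with pairwise inner products $-1/4$. They exist because this Gram matrix has eigenvalues $5/4$ and $1/4$.

Let $\M=\operatorname{diag}(1,1/2,\dots,1/K)$. Let $\cB\subset\R^K$ be the ball of radius one centered at $\rho\one$, where $\rho>0$ is so small that $\cB\cap(-\cB)$ has more than half the volume of $\cB$. Points of $\cB$ then have norm at most $2$. For $0<\sigma\le1/2$ and a probability vector $p\in\R^4$, let $\mu_p$ be the distribution of
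\[
\va=(\vb_i,\ \sigma\M\vz)\in\R^4\times\R^K,
\]
where the cluster $i$ has law $p$, and $\vz$ is independent of $i$ and uniform on $\cB$. All these points have norm at most $2$. They have inner product one with $(4\sum_i\vb_i,\bm0)$, a vector of norm $4$, so their margin is at least $1/4$.

For the run on $\mu_p$, write $\z_k=(\vv_k,\vu_k)$ and $s_{k,i}=\vb_i^\top\vv_k$. Let $\beta_{k,i}$ be the fraction of cluster $i$ that is active at $\z_k$. Then $s_{0,i}=0$ and
\begin{equation}\label{eq:rec}
s_{k+1,i}=c_ks_{k,i}+\eta_k\Big(p_i\beta_{k,i}-\frac14\sum_{l\ne i}p_l\beta_{k,l}\Big).
\end{equation}
Set $\kappa=4\sigma^2H$.

\begin{lemma}\label{lem:smooth}
The following hold for $0\le k\le K$.
\begin{enumerate}
\item[(a)] Every point $\va$ of cluster $i$ has $|\va^\top\z_k-s_{k,i}|\le\kappa$. Moreover, $\beta_{k,i}=1$ if $s_{k,i}\le1-\kappa$, and $\beta_{k,i}=0$ if $s_{k,i}\ge1+\kappa$.
\item[(b)] If distributions supported in a common ball converge weakly to $\mu_p$, then their $k$th iterates converge to $\z_k$. In particular, $\z_k$ is continuous in $p$.
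\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fire}
Suppose that $4p_1\le p_2$, $p_4H\le1/2$ and $\kappa\le1/2$. Suppose also that, for all $k<K$,
\[
2\kappa\le\eta_k(\lambda_k+p_4/4),\qquad\text{and}\qquad |s_{k,i}-1|>\kappa\ \ (i=1,2)
\]
in the run on $\mu_p$. For $\tau\in[p_1,p_2]$, let $p(\tau)=(\tau,\,p_1+p_2-\tau,\,p_3,\,p_4)$. Then for every $k<K$ there is a $\tau\in[p_1,p_2]$ such that $\beta_{k,1}=1$ in the run on $\mu_{p(\tau)}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:rare}}

\begin{proof}
On any data, the output $\z=\sum_k\pi_k\z_k$ can be written as
\[
\z=\sum_{k=0}^{K-1}h_k\,\g(\z_k),\qquad h_k=\eta_k\sum_{l=k+1}^K\pi_l\prod_{k<j<l}c_j\ge0 .
\]
The numbers $h_k$ do not depend on the data. Let $h=h_{k^*}>0$ be the largest.

We first choose the frequencies. If all $\lambda_k$ are positive, let $\Delta$ be the simplex of probability vectors with $p_4=0$. Otherwise let $\Delta$ be the full simplex. Inserting any values $\beta_{k,i}\in\{0,1\}$ into \eqref{eq:rec} expresses each $s_{k,i}$, $k\le K$, as one of finitely many linear forms $\ell(p)$. In such a form the coefficient of $p_l$ is nonpositive for $l\ne i$. Hence $\ell\le0$ at some vertex of $\Delta$, and $\ell$ is not identically one on $\Delta$. We may therefore choose $p$ in the relative interior of $\Delta$ so that $\ell(p)\ne1$ for all these forms and
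\[
\frac17<p_1<\frac16,\qquad\frac1{30K}<p_3<\frac1{29K},\qquad p_4<\min\Big\{\frac1{30},\frac1{2H}\Big\}.
\]
Then $p_2>2/3>4p_1$, and $\lambda_k+p_4/4>0$ for every $k$.

Next choose $\sigma$ so small that
\[
\kappa<\min\Big\{\frac12,\ \ \frac h{812},\ \ \min_\ell|\ell(p)-1|,\ \ \frac12\min_{k<K}\eta_k\Big(\lambda_k+\frac{p_4}4\Big)\Big\}.
\]
By Lemma~\ref{lem:smooth}(a) and induction on $k$, the run on $\mu_p$ has $|s_{k,i}-1|>\kappa$ and $\beta_{k,i}\in\{0,1\}$ throughout. Lemma~\ref{lem:fire} now gives $\tau\ge1/7$ such that $\beta_{k^*,1}=1$ in the run on $\mu_{p(\tau)}$.

In that run, the first block of $\z$ is $\sum_i\alpha_i\vb_i$, where $\alpha_i=p(\tau)_i\sum_kh_k\beta_{k,i}\ge0$. We have $\alpha_1\ge h/7$ and $\alpha_3\le p_3Kh\le h/29$. By Lemma~\ref{lem:smooth}(a), every point $\va$ of the third cluster satisfies
\begin{equation}\label{eq:miss}
\va^\top\z\le\alpha_3-\frac{\alpha_1}4+\kappa\le-\frac h{812}+\kappa<0 .
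\end{equation}

To obtain a finite dataset, take $\vz$ uniform on $\cB\cap N^{-1}\mathbb Z^K$ and replace $p(\tau)$ by rational vectors in $\Delta$ that converge to it as $N\to\infty$. Each resulting distribution is the empirical distribution of a finite dataset with $R\le2$ and $\gamma\ge1/4$, and these distributions converge weakly to $\mu_{p(\tau)}$. By Lemma~\ref{lem:smooth}(b) and the uniform bound \eqref{eq:miss}, for large $N$ the whole third cluster is misclassified, and its frequency exceeds $1/(30K)$.

Finally, suppose that all $\lambda_k$ are positive, so that only three clusters are present. Every point has inner product one with $\w=(2(\vb_1+\vb_2+\vb_3),\bm0)$. Consider the points of cluster $i$ with $\vz\in\cB\cap(-\cB)$. By symmetry their mean is $(\vb_i,\bm0)$, and for large $N$ their total frequency $m_i$ exceeds $1/(60K)$. For $\lambda=1/(120K)$, take $\beta=2\lambda/m_i\le1$ on these points and $\beta=0$ elsewhere. This verifies \eqref{eq:kkt}, so $\w^*=\w$ and $\lambda'\ge1/(120K)$.
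\end{proof}

\section{Remarks on variants}\label{sec:remarks}

\subsection{Adaptive step sizes and regularization}
Theorems~\ref{thm:five} and~\ref{thm:single} cover every decay rate for $\lambda_s$. They also cover the normalized and loss-dependent steps of \cite[Section 6.1]{MNW}, as well as Polyak steps and line searches, as long as the effective step satisfies $\lambda_s\eta_s<1$. By Lemma~\ref{lem:upper}(b) and Theorem~\ref{thm:rare}, adaptivity still has a benefit: it replaces $\lambda'$ by $\gamma^2$.

\subsection{Alternative updates}
The $i$th inner iterate of a stage is also the output of $i$ stages of length one. Hence Theorems~\ref{thm:five} and~\ref{thm:single} apply to all inner iterates, and to the best-iterate restart of \cite[Section 6.4]{MNW}. They make no claim about momentum, unequal averaging weights, stochastic subgradients, or fractional subgradients at points exactly on the margin.

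\section{Conclusion}

Changing the schedule of the homotopic subgradient method can raise its worst-case exponent from $1/6$ to $1/2$ and no further, even in three dimensions and with full knowledge of the data. For predetermined schedules with stages of length one, the cost $1/\lambda'$ remains when the data are well separated, and the training error cannot decay faster than $1/K$. Apart from Theorem~\ref{thm:single}, these are statements about a given horizon. They do not exclude faster asymptotic rates on a fixed finite dataset, with constants that depend on more than $R$, $\gamma$ and $\lambda'$.

Theorem~\ref{thm:rare} leaves three questions open. We do not know whether it persists when stage averages are fed back into the iteration, or whether $n=O(K)$ points suffice. We also do not know whether, at constant margin, predetermined schedules need order $1/(\lambda'\varepsilon^2)$ updates to reach a small error $\varepsilon$.

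\appendix

\section{Lemma Proofs}\label{sec:lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:upper}}

\begin{proof}
Write $\g_k=\g(\z_k)$, and let $f_k$ be the fraction of the data that is active at $\z_k$. Since $\va^\top\w^*\ge1$ for every point,
\begin{equation}\label{eq:self}
\norm{\g_k}^2\le R^2f_k\le R^2\,\g_k^\top\w^* .
\end{equation}

(a) Put $\ve_k=\lambda(k+1)(\z_k-\w^*)$. Then $\ve_0=-\lambda\w^*$ and $\ve_{k+1}=\ve_k+\g_k-\lambda\w^*$. We have $-\g_k\in\partial\cL(\z_k)$ and, by \eqref{eq:kkt}, $-\lambda\w^*\in\partial\cL(\w^*)$. Monotonicity of the subdifferential gives $(\g_k-\lambda\w^*)^\top\ve_k\le0$. With \eqref{eq:self}, it follows that
\begin{align*}
\norm{\ve_k}^2&\le\lambda^2\norm{\w^*}^2+\sum_{j<k}\norm{\g_j-\lambda\w^*}^2\\
&\le(k+1)\lambda^2\norm{\w^*}^2+(R^2-2\lambda)\sum_{j<k}\g_j^\top\w^* .
\end{align*}
Now $\sum_{j<k}\g_j=\lambda(k+1)\w^*+\ve_k$ and $|R^2-2\lambda|\le R^2$, so
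\[
\norm{\ve_k}^2\le R^2\lambda(k+1)\norm{\w^*}^2+R^2\norm{\ve_k}\,\norm{\w^*}.
\]
The relative error $x$ thus satisfies $x^2\le q+qx$, which implies $x\le\sqrt q+q$.

(b) Start from $\vv_0=\bm0$ and $\theta_0=R^2$. Let $\bar\va_k$ be the mean of the points with $\va_j^\top\vv_k\le\theta_k$, and set
\[
\vv_{k+1}=\vv_k+\bar\va_k,\qquad\theta_{k+1}=\max\{\theta_k,\ \min_j\va_j^\top\vv_{k+1}\}.
\]
The mean is always over a nonempty set. The vectors $\z_k=\vv_k/\theta_k$ are the outputs of Algorithm~\ref{alg} with $\eta_k=1/(f_k\theta_{k+1})$ and $\lambda_k=f_k(\theta_{k+1}-\theta_k)$.

Let $\vu=\gamma^2\w^*$. This vector is a weighted average of the points, and $\va_j^\top\vu\ge\gamma^2=\norm{\vu}^2$ for all $j$. Hence $\vu^\top\vv_k$ is nonnegative, nondecreasing, and at least $\min_j\va_j^\top\vv_k$. It follows that $\theta_k\le R^2+\vu^\top\vv_k$. For $\ve_k=\vv_k-k\vu$ we obtain
\[
(\bar\va_k-\vu)^\top\ve_k\le\theta_k-\vu^\top\vv_k-k(\bar\va_k-\vu)^\top\vu\le R^2,
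\qquad\norm{\bar\va_k-\vu}^2\le R^2 .
\]
Therefore $\norm{\ve_k}^2\le3R^2k$, and $\sin\varphi(\z_k)\le\norm{\ve_k}/(k\gamma)\le\sqrt3R/(\gamma\sqrt k)$.

(c) We have $\g_k^\top\z_k=f_k-\cL(\z_k)$. With $\eta=1/R^2$, \eqref{eq:self} gives
\[
\norm{\z_{k+1}-2\w^*}^2-\norm{\z_k-2\w^*}^2\le2\eta\big(f_k-\cL(\z_k)-2f_k\big)+\eta f_k\le-2\eta\cL(\z_k).
\]
Summing yields $\sum_{k\ge0}\cL(\z_k)\le2R^2/\gamma^2$. The claim follows because $\cL$ is convex and is at least the training error.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:potential}}

\smallskip
\noindent
The mechanism resembles the zigzagging of the Frank--Wolfe method with line search \cite{CC}, and for fixed $\lambda$ the subgradient method is a Frank--Wolfe method on the SVM dual \cite{LJSP}. The argument below uses no information about the step sizes.

\begin{proof}
We use induction on the stages. The claim holds for $\z_0=\bm0$. Consider a stage with parameters $\lambda,\eta,t$ that starts from $\w_0=\z_k$. Put $c=1-\lambda\eta>0$ and $D=14A+42Bk$, so that
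\begin{equation}\label{eq:ih}
X(\w_0)\le3|U(\w_0)|+DY(\w_0).
\end{equation}
Write $\w_{i+1}=c\w_i+\eta\g_i$ for $0\le i<t$. The stage average is
\[
\barw=\omega\w_0+\sum_{i=0}^{t-1}\vm_i,\qquad\vm_i=\omega_i\eta\g_i,\qquad\omega_i=\frac1t\sum_{l=0}^{t-1-i}c^l,\qquad\omega=c\,\omega_0 .
\]
The weights $\omega_i$ decrease with $i$. Since $Y(\w_{i+1})\ge cY(\w_i)\ge0$ for all $i$,
\begin{equation}\label{eq:avg}
\omega_iY(\w_{i+1})\le\frac1t\sum_{j=i+1}^tY(\w_j)\le Y(\barw).
\end{equation}

Delete the idle indices from the list $0,\dots,t-1$. In the remaining list, divide the centered indices into maximal consecutive blocks. We bound $X(\vm_i)$ in two ways.

First, suppose that $i$ is centered and is not the last index of its block. The next non-idle update is centered and is made at a positive multiple of $\w_{i+1}$. Thus $|U|\le BY$ at both $\w_i$ and $\w_{i+1}$, and
\[
\eta X(\g_i)\le3|U(\w_{i+1})-cU(\w_i)|\le6BY(\w_{i+1}).
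\]
By \eqref{eq:avg}, $X(\vm_i)\le6BY(\barw)$. There are at most $t-1$ such indices.

Second, suppose that $j$ is drifting and $i\ge j$. Since $X(\g_i)\le1\le AY(\g_j)$,
\[
X(\vm_i)\le\omega_i\eta\le\omega_j\eta\le AY(\vm_j).
\]
We use this bound for $i=j$, and also for the last index $i$ of the block that immediately follows $j$, if there is one.

These two bounds cover every non-idle index with at most one exception. If the remaining list begins with a block, then the last index $i^*$ of that block is not covered. Let $\vr$ be the sum of $\vm_i$ over the covered indices. Then
\begin{equation}\label{eq:r}
X(\vr)\le2AY(\vr)+6B(t-1)Y(\barw).
\end{equation}

Put $\w'=\barw-\vr$. We claim that
\begin{equation}\label{eq:wp}
X(\w')\le3|U(\w')|+(D+6B)Y(\w').
\end{equation}
If there is no exceptional index, then $\w'=\omega\w_0$ and this follows from \eqref{eq:ih}. Otherwise $\w'=\omega\w_0+\vm_{i^*}$. In that case the first non-idle update is centered and is made at a positive multiple of $\w_0$, so $|U(\w_0)|\le BY(\w_0)$. Hence
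\begin{align*}
X(\w')&\le3\omega|U(\w_0)|+D\omega Y(\w_0)+3|U(\vm_{i^*})|\\
&\le3|U(\w')|+6\omega|U(\w_0)|+D\omega Y(\w_0)\\
&\le3|U(\w')|+(D+6B)Y(\w'),
\end{align*}
which proves \eqref{eq:wp}.

Finally, $|U(\w')|\le|U(\barw)|+2X(\vr)$. Using \eqref{eq:wp}, then \eqref{eq:r}, and then $14A\le D$, we get
\begin{align*}
X(\barw)&\le3|U(\barw)|+7X(\vr)+(D+6B)Y(\w')\\
&\le3|U(\barw)|+14AY(\vr)+(D+6B)Y(\w')+42B(t-1)Y(\barw)\\
&\le3|U(\barw)|+(D+42Bt)Y(\barw).
\end{align*}
This is the claim for $\z_{k+t}=\barw$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:smooth}}

\smallskip
\noindent
When $\lambda'>0$, the map $\g$ is necessarily discontinuous at $\w^*$. The last $K$ coordinates are there to keep the iterates away from its discontinuities.

\begin{proof}
We first show that $\vu_k\ne\bm0$ for $1\le k\le K$. The active part of cluster $i$ at $\z_k$ corresponds to the set
\[
\{\vz\in\cB:\ \sigma\vz^\top\M\vu_k\le1-s_{k,i}\}.
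\]
This set is invariant under all orthogonal transformations about the center $\rho\one$ that fix the direction $\M\vu_k$. The expectation of $\vz$ times its indicator is therefore $\beta_{k,i}\rho\one$ plus a multiple of $\M\vu_k$. Consequently
\[
\vu_{k+1}=(c_k\bm I-\nu_k\M^2)\vu_k+d_k\M\one
\]
for some real numbers $\nu_k$ and $d_k\ge0$. Here $d_0>0$, because every point is active at $\z_0=\bm0$. By induction, $\vu_k=P_k(\M^2)\M\one$ for a polynomial $P_k$ of degree at most $k-1$ with $P_k(0)>0$. For $k\le K$, such a polynomial cannot vanish at all $K$ distinct diagonal entries of $\M^2$. Thus $\vu_k\ne\bm0$.

Since $\vz$ has a density, it follows that
\begin{equation}\label{eq:null}
\mu_p\{\va:\va^\top\z_k=1\}=0\qquad(0\le k\le K),
\end{equation}
the case $k=0$ being trivial.

(a) The second block of every point has norm at most $2\sigma$, so $\norm{\vu_k}\le2\sigma H$. This gives $|\va^\top\z_k-s_{k,i}|\le4\sigma^2H=\kappa$. The statements about $\beta_{k,i}$ follow, because within each cluster the points with $\va^\top\z_k=1$ form a null set.

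(b) We use induction on $k$. Suppose that the iterates $\z_k^N$ for the $N$th distribution converge to $\z_k$. Fix $r>0$. For large $N$, the functions $\va\,\mathbb I\{\va^\top\z_k^N\le1\}$ and $\va\,\mathbb I\{\va^\top\z_k\le1\}$ agree on the common ball outside the closed slab $|\va^\top\z_k-1|\le r$. The limit superior of the mass of this slab is at most its $\mu_p$-measure, which tends to zero with $r$ by \eqref{eq:null}. The second function is bounded on the ball and is continuous $\mu_p$-almost everywhere, so its integrals converge. Hence the update directions converge, and $\z_{k+1}^N\to\z_{k+1}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:fire}}

\begin{proof}
Write $s_{k,i}(\tau)$ for the values in the run on $\mu_{p(\tau)}$. They are continuous in $\tau$ by Lemma~\ref{lem:smooth}(b). An orthogonal map exchanges $\vb_1$ and $\vb_2$ and fixes $\vb_3$ and $\vb_4$, so
\begin{equation}\label{eq:sym}
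s_{k,2}(\tau)=s_{k,1}(p_1+p_2-\tau).
\end{equation}
By \eqref{eq:rec}, $s_{k,4}(\tau)\le p_4H\le1-\kappa$. Thus $\beta_{k,4}=1$ for all $k$ and $\tau$.

By Lemma~\ref{lem:smooth}(a), it suffices to show that for each $k<K$ some $\tau$ has $s_{k,1}(\tau)\le1-\kappa$. This holds for $k=0$. Assume that it holds for $k$, and consider two cases.

Suppose first that $s_{k,1}(\tau)\ge1+\kappa$ for some $\tau$. By the induction hypothesis and the intermediate value theorem, we can choose $\tau$ with $s_{k,1}(\tau)=1+\kappa$. For this $\tau$ we have $\beta_{k,1}=0$, so \eqref{eq:rec} gives
\[
s_{k+1,1}(\tau)\le c_k(1+\kappa)-\frac{\eta_kp_4}4\le1+\kappa-\eta_k\Big(\lambda_k+\frac{p_4}4\Big)\le1-\kappa .
\]

Suppose instead that $s_{k,1}(\tau)<1+\kappa$ for every $\tau$. By \eqref{eq:sym}, the same is true of $s_{k,2}$. Take $\tau=p_1$, so that $p(\tau)=p$. By hypothesis, neither value is within $\kappa$ of one, so both are below $1-\kappa$. Hence $\beta_{k,1}=\beta_{k,2}=1$, and
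\[
s_{k+1,1}(p_1)\le c_k(1-\kappa)+\eta_k\Big(p_1-\frac{p_2}4\Big)\le1-\kappa .
\]
In both cases the claim holds for $k+1$.
\end{proof}

\end{document}
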